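\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\pr}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pth}[2]{[{#1}\rightsquigarrow{#2}]}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}

\begin{document}

\title{Nearly conservative tree approximations of max-stable distributions:
a cube-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree-structured max-stable distributions are used to approximate the probability
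that at least one of $d$ variables exceeds its threshold. We determine the
worst-case accuracy of the best such approximation, up to a logarithmic factor,
when underestimation is limited to a fixed factor $\alpha>1$. There is a
max-linear distribution for which every tree model that respects this limit
overestimates some probability by a factor of order at least $d^{1/3}/\alpha^2$.
The bound holds for all trees and all edge distributions, with or without latent
nodes, and more generally for all extremal associated models. Conversely, every
max-stable distribution has an approximation on a rooted tree of depth at most
two that respects the limit and overestimates by a factor
$O_\alpha(d^{1/3}\log d)$. By comparison, copying the true bivariate margins onto
the edges can give an error of order $d$ on every tree.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many applications of multivariate extreme value theory ask for a probability of
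the form
\begin{equation}
\label{eq:rare}
  \pr(Z_v>u_v \text{ for at least one } v\in\{1,\ldots,d\}),
\end{equation}
where $\bm{Z}$ has a max-stable distribution $G$. A typical example is the
probability of a flood somewhere in a river basin. The dependence structure of
$G$ is a measure on a simplex of dimension $d-1$, so for large $d$ it is usually
replaced by something simpler.

Trees are a popular way to do this. \citet{S20} described the joint tails of
regularly varying Markov trees. \citet{EH20} and \citet{EV22} developed the
corresponding graphical models for threshold exceedances. Latent nodes were
treated by \citet{AMS21}, and models in which only some variables are extreme at
a time by \citet{MES26}. \citet{HPS24} proposed to use tree models as
approximations of a distribution $G$ that has no tree structure itself. Following
\citet{CL68}, they select a tree, give each edge the corresponding bivariate
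margin of $G$, and evaluate \eqref{eq:rare} under the resulting max-stable
distribution $G_M$. They study the error in examples, in simulations and on river
discharge data.

One may try to improve on $G_M$ by selecting another tree, by adjusting the edge
distributions, or by adding latent nodes. The aim of this paper is to find out
how much all these changes together can achieve. We measure the relative error in
\eqref{eq:rare}, uniformly over the thresholds. Since underestimating a risk is
usually the more serious mistake, we mainly consider \emph{nearly conservative}
models, which never underestimate \eqref{eq:rare} by more than a fixed factor
$\alpha>1$. The question is by how much they must then overestimate it.

The worst-case answer is $d^{1/3}$, up to a factor $\log d$ and constants that
depend on $\alpha$. For the lower bound (Theorem~\ref{thm:lower}), we place the
variables on an $n^2\times n$ grid and give each row and each column its own
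shock. Every nearly conservative tree model for this distribution overestimates
some probability by a factor of order at least $n$. For the upper bound
(Theorem~\ref{thm:upper}), we approximate an arbitrary $G$ by a family of
independent stars. In general their edges do not carry the bivariate margins of
$G$, and this freedom is needed: $G_M$ can be wrong by a factor of order $d$ on
every tree (Example~\ref{ex:match}). If errors in both directions are weighted
equally, our bounds do not match. They place the worst-case factor between the
orders $d^{1/9}$ and $d^{1/6}\log d$.

The only property of trees used in the lower bound is extremal association. This
notion is due to \citet{RS22}, who proved it for extremal tree models and for
H\"usler--Reiss distributions whose variogram is a metric. It also follows from
the extremal total positivity of \citet{REZ23}. The lower bound therefore applies
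to all these classes, including their members on complete graphs. In the worst
case, none of them improves on independent stars by more than a logarithmic
factor.

We know of no earlier bounds on the growth with $d$ of the error of the best
tree approximation to a max-stable distribution. For Ising models, \citet{BBK21}
showed that the Chow--Liu method can fail to approximate pairwise margins under
slight misspecification, and they gave an algorithm that repairs this. A second
related line of work concerns the approximation of set functions. The extremal
coefficients of $G$ form a coverage function, and hence a monotone submodular
function. \citet{GHIM09} approximate monotone submodular functions by square roots
of additive functions within a factor $O(\sqrt d\log d)$. Lower bounds of order
$d^{1/3}$, up to logarithms, are known for learning submodular functions
\citep{BH11} and for approximating them by coverage functions \citep{DDSSS13}.
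Those results do not apply here, since our targets are themselves coverage
functions, which have arbitrarily accurate descriptions of polynomial size
\citep{BDFKNR12}.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:error} defines
the approximation error and states the main results. Section~\ref{sec:grid}
presents the example behind the lower bound, and Section~\ref{sec:constr} the
construction behind the upper bounds. The proofs are in Appendix~\ref{sec:app}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Max-stable distributions}

Let $V$ be a set with $d\ge2$ elements, and put
\[
  L=1+\log_2 d\ge 2 .
\]
All max-stable distributions in this paper are simple, that is, they have
unit-Fr\'echet margins. Such a distribution is given by
$G(\bm{u})=\exp\{-\ell_G(1/u_v,v\in V)\}$, where $\ell_G$ is its stable tail
dependence function. There is a non-negative random vector $\bm{W}$, called a
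generator, such that
\begin{equation}
\label{eq:gen}
  \ell_G(\bx)=\E\Bigl(\max_{v\in V}x_vW_v\Bigr),\quad \bx\in[0,\infty)^V,
  \qquad \E(W_v)=1,\quad v\in V.
\end{equation}
It can be chosen with $\sum_vW_v=d$. Conversely, every non-negative random vector
with unit means generates a simple max-stable distribution; see \citet{F19}. The
function $\ell_G$ is non-decreasing, homogeneous and subadditive, and
$\|\bx\|_\infty\le\ell_G(\bx)\le\|\bx\|_1$.

For $A\subseteq V$, let $\bx_A$ be the vector obtained from $\bx$ by setting the
coordinates outside $A$ to zero. The extremal coefficient of $A$ is
$\theta_G(A)=\ell_G(\bm{1}_A)$.

The exponent measure $\nu$ of $G$ lives on $[0,\infty)^V\setminus\{\bm 0\}$ and
satisfies
\begin{equation}
\label{eq:exp}
  \ell_G(\bx)=\nu\Bigl\{\by:\max_{v\in V}x_vy_v>1\Bigr\},
  \qquad \nu(t\,\cdot\,)=t^{-1}\nu(\,\cdot\,),\quad t>0;
\end{equation}
see \citet[Chapter~5]{R87}. The restriction of $\nu$ to $\{y_v>1\}$ is a
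probability measure. We denote it by $\pr_v$ and its expectation by $\E_v$.

\subsection{Tree-structured distributions}
\label{sec:trees}

Let $\tree=(V,E)$ be a tree, where $E$ contains both orientations of each edge.
Write $\pth{u}{v}$ for the set of directed edges on the path from $u$ to $v$. Let
$M_{ab}$, $(a,b)\in E$, be independent non-negative random variables, called
increments, with $\E(M_{ab})\le1$ and
\begin{equation}
\label{eq:reverse}
  \pr(M_{ba}>x)=\E\{M_{ab}\,\I(xM_{ab}<1)\},\qquad x\ge0.
\end{equation}
For one orientation of each edge, the law of the increment can be any law on
$[0,\infty)$ with mean at most one. It determines the law for the other
orientation. Put $\Theta_{u,v}=\prod_{e\in\pth{u}{v}}M_e$, with $\Theta_{u,u}=1$.

For every such family, there is a simple max-stable distribution $H$ such that,
for all $u\in V$,
\begin{equation}
\label{eq:tailtree}
  \pr_u \text{ is the law of } (R\,\Theta_{u,v},\,v\in V),
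\end{equation}
where $R$ is unit-Pareto and independent of the increments. The distributions
obtained in this way are exactly the simple \emph{tree-structured} max-stable
distributions. These facts are in \citet[Definition~1, Proposition~1 and
Lemma~1]{HPS24}, building on \citet{S20} and \citet{EV22}. By
\citet[Proposition~2]{HPS24}, the margin of $H$ on an edge $(a,b)$ has stable
tail dependence function
\begin{equation}
\label{eq:biv}
  \ell_{H,ab}(x_a,x_b)=x_a+x_b-\E\{\min(x_a,x_bM_{ab})\}.
\end{equation}
Unless stated otherwise, the node set of the tree is $V$ itself. A \emph{latent
tree model} is the margin on $V$ of a tree-structured distribution on a larger
finite set.

We shall use a rooted version of the formula for $\ell_H$ in
\citet[Proposition~1]{HPS24}. Fix a root $o$. Let $V_u$ consist of $u$ and its
descendants. For $u\ne o$, let $M_u$ be the increment from the parent of $u$
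to $u$.

\begin{lemma}
\label{lem:root}
With $\kappa_o=1$ and $\kappa_u=1-\E(M_u)$ for $u\neq o$, we have
\[
  \ell_H(\bx)=\sum_{u\in V}\kappa_u\,\E\Bigl(\max_{v\in V_u}x_v\Theta_{u,v}\Bigr).
\]
\end{lemma}

In particular, rooted trees on disjoint sets can be joined by attaching all other
roots to the first root with increment zero. By Lemma~\ref{lem:root}, their
stable tail dependence functions then add up. We say that the trees are
\emph{joined independently}.

\subsection{Extremal association}

A probability measure on a Euclidean space is associated if any two bounded,
measurable, non-decreasing functions have non-negative covariance under it. The
same then holds for two non-increasing functions. Following \citet{RS22}, we call
a simple max-stable distribution \emph{extremal associated} if $\pr_v$ is
associated for every $v\in V$. This property passes to margins.

Non-decreasing functions of independent random variables are associated
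\citep{EPW67}. Hence \eqref{eq:tailtree} shows that tree-structured distributions
are extremal associated; this is the argument of \citet[Corollary~6]{RS22}. It
follows that latent tree models are extremal associated too.

\section{The approximation error}
\label{sec:error}

\subsection{Definition and main results}

\begin{definition}
Let $\alpha,\beta\ge1$, and let $G$ and $H$ be simple max-stable distributions on
$V$. We call $H$ an \emph{$(\alpha,\beta)$-approximation} of $G$ if
\begin{equation}
\label{eq:approx}
  \alpha^{-1}\ell_G(\bx)\le\ell_H(\bx)\le\beta\,\ell_G(\bx),
  \qquad \bx\in[0,\infty)^V.
\end{equation}
\end{definition}

Condition \eqref{eq:approx} is equivalent to the same bounds on the probabilities
\eqref{eq:rare}:
\[
  \alpha^{-1}\{1-G(\bm u)\}\le 1-H(\bm u)\le\beta\{1-G(\bm u)\},
  \qquad \bm u\in(0,\infty]^V .
\]
One direction follows from $1-e^{-ct}\le c(1-e^{-t})$ for $c\ge1$ and $t\ge0$.
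For the other, take $u_v=t/x_v$, multiply by $t$, and let $t\to\infty$.

\begin{theorem}
\label{thm:lower}
For every $d\ge2$, there is a $d$-variate simple max-linear distribution $G$ such
that every extremal associated $(\alpha,\beta)$-approximation of $G$ satisfies
\[
  \alpha^2\beta\ge\tfrac18\lfloor d^{1/3}\rfloor .
\]
In particular, the bound holds for all tree-structured distributions and all
latent tree models.
\end{theorem}

\begin{theorem}
\label{thm:upper}
Let $G$ be a simple max-stable distribution on $V$ and let $0<\delta<1$. There is
a tree-structured distribution $H$, on a rooted tree with node set $V$ and depth
at most two, such that
\[
  (1-\delta)\,\ell_G(\bx)\le\ell_H(\bx)\le 5L\,(d/\delta^2)^{1/3}\,\ell_G(\bx),
  \qquad \bx\in[0,\infty)^V.
\]
\end{theorem}

At the price of a second logarithm, overestimation can be traded for
underestimation.

\begin{theorem}
\label{thm:trade}
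For every $\alpha\ge2$, every simple max-stable distribution on $V$ has a
tree-structured $(\alpha,\beta)$-approximation with
$\beta=3+11L^2d^{1/3}/\alpha$.
\end{theorem}

Let $\beta_d(\alpha)$ be the infimum of all $\beta$ such that every $d$-variate
simple max-stable distribution has a tree-structured
$(\alpha,\beta)$-approximation. Let $\Delta_d$ be the infimum of all $\alpha$
such that every such distribution has a tree-structured
$(\alpha,\alpha)$-approximation.

\begin{corollary}
\label{cor:main}
Let $d\ge2$.
\begin{enumerate}[(i)]
\item For $\alpha>1$,
\[
  \frac{\lfloor d^{1/3}\rfloor}{8\alpha^2}\le\beta_d(\alpha)
  \le5\Bigl(\frac{\alpha}{\alpha-1}\Bigr)^{2/3}d^{1/3}(1+\log_2d).
\]
Thus $\beta_d(\alpha)=d^{1/3+o(1)}$ as $d\to\infty$, for every fixed $\alpha>1$.
\item For $\alpha=1$, we have $(d+1)/4\le\beta_d(1)\le d$.
\item We have
$\frac12\lfloor d^{1/3}\rfloor^{1/3}\le\Delta_d\le5d^{1/6}(1+\log_2d)$.
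\end{enumerate}
\end{corollary}

We have not determined whether the logarithm in (i) is needed, nor the exact
exponent in (iii). The constants have not been optimized.

\subsection{Comparison with matching the edge margins}

Given $G$ and a tree, the distribution $G_M$ of \citet[Definition~2]{HPS24} is
the tree-structured distribution that agrees with $G$ on every edge. The following
elementary example shows that this constraint can be costly. It also explains why
some tolerance $\alpha>1$ is needed.

\begin{example}
\label{ex:match}
Let $G$ have a generator whose components are independent and uniform on
$\{0,2\}$. Then $\theta_G(V)\le2$, and $\ell_{G,ab}(1,t)=1+t/2$ for $a\neq b$ and
$0\le t\le1$.

Let $H$ be tree-structured, with $\ell_{H,ab}\ge\ell_{G,ab}$ on every edge. By
\eqref{eq:biv}, we have $\E\{\min(1/t,M_{ab})\}\le1/2$ for $0<t\le1$. Letting
$t\downarrow0$ gives $\E(M_{ab})\le1/2$. Lemma~\ref{lem:root} now yields
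\[
  \theta_H(V)\ge\sum_{u\in V}\kappa_u\ge\frac{d+1}{2}\ge\frac{d+1}{4}\,\theta_G(V).
\]
This applies to $H=G_M$, whichever tree is selected. It also applies to every
tree-structured $H$ with $\ell_H\ge\ell_G$.

The same $G$ has tree approximations whose error does not depend on $d$. For
$0<\delta<1$, Lemma~\ref{lem:star} below, with $X_v=W_v$, gives a star with
$(1-\delta)\ell_G\le\ell_H\le(2/\delta)\ell_G$. Indeed, $N_1\ge\ell_G$ because
$\max_vx_vW_v\le t+\sum_v(x_vW_v-t)_+$, and the upper bound follows by taking
$t=2\|\bx\|_\infty$ in \eqref{eq:N}.
\end{example}

\section{The grid example}
\label{sec:grid}

Let $n\ge2$ and $V=\{1,\ldots,n^2\}\times\{1,\ldots,n\}$. We view $V$ as a grid
with $n^2$ rows and $n$ columns. For independent unit-Fr\'echet variables
$\varepsilon_i$ and $\varepsilon'_j$, let $G$ be the distribution of
\begin{equation}
\label{eq:grid}
  Z_{ij}=\tfrac12\max(\varepsilon_i,\varepsilon'_j),\qquad (i,j)\in V.
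\end{equation}
Its extremal coefficients are
\begin{equation}
\label{eq:gridtheta}
  \theta_G(A)=\tfrac12\,\#\{\text{rows meeting }A\}
             +\tfrac12\,\#\{\text{columns meeting }A\}.
\end{equation}

A \emph{transversal} is a set with exactly one element in each row. A \emph{band}
is a union of $n$ rows, not necessarily adjacent. Both have $n^2$ elements. Under
$G$, a transversal has extremal coefficient at least $n^2/2$, while a band has
extremal coefficient $n$.

An extreme of $Z_{ij}$ is caused by a row shock or by a column shock. A row shock
affects few variables in total. A column shock spares the rest of the row. Under
$G$, these two ways for an extreme to stay confined exclude each other. Under an
extremal associated model, they are non-negatively correlated. This leads to the
following constraint on the extremal coefficients.

\begin{proposition}
\label{prop:band}
Let $H$ be an extremal associated simple max-stable distribution on the grid $V$,
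and let $a_1,a_2\ge0$. Suppose that
\begin{enumerate}[(i)]
\item $\theta_H(C)\ge a_1|C|$ for every subset $C$ of a row;
\item $\theta_H(T)\ge a_2n^2$ for every transversal $T$.
\end{enumerate}
Then the average of $\theta_H(A)$ over all bands $A$ is at least $a_1a_2n^2/2$.
\end{proposition}

Theorem~\ref{thm:lower} follows by taking $a_1=a_2=1/(2\alpha)$. Only extremal
coefficients enter the argument. The theorem therefore remains true if
\eqref{eq:approx} is required only for $\bx\in\{0,1\}^V$.

\begin{remark}
There is no such barrier for graphs with separators of size two. Any generator
can be approximated in $L^1$ by a finitely supported generator with positive
components whose ratio $W_2/W_1$ takes different values at different atoms. Since
$\ell_G\ge\|\cdot\|_\infty$, this gives $(1+\eta,1+\eta)$-approximations for every
$\eta>0$. Under each $\pr_v$ of such an approximation, the whole vector $\by$ is a
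function of $(y_1,y_2)$. The approximation thus satisfies the extremal Markov
property of \citet{EH20}, without a density, on the graph in which nodes $1$ and
$2$ are joined to all other nodes and there are no further edges.
\end{remark}

\section{Model construction}
\label{sec:constr}

The upper bounds rest on two steps. We first describe a family of norms that
stars can reproduce. We then partition $V$ so that $\ell_G$ is comparable to a
sum of such norms, one for each part.

\subsection{Stars}

Let $B\subseteq V$ be non-empty, and let $X_v$, $v\in B$, be non-negative random
variables with mean one. Only their marginal laws matter. For $0<\delta\le1$, put
\begin{equation}
\label{eq:N}
  N_\delta(\bx)=\inf_{t\ge0}\Bigl\{\frac t\delta+\sum_{v\in B}\E(x_vX_v-t)_+\Bigr\},
\end{equation}
where $s_+=\max(s,0)$. The quantity $N_1$ is the bound of \citet{LR76} on an
expected maximum under arbitrary dependence. It is also known that expected
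maxima of independent variables are equivalent to Orlicz norms; see for instance
\citet{GLSW02}. The next lemma is a variant of this fact, in which random
thinning brings the lower constant close to one.

\begin{lemma}
\label{lem:star}
For $0<\delta<1$, there is a tree-structured distribution on a star with node set
$B$ whose stable tail dependence function $\ell^*$ satisfies
$(1-\delta)N_1\le\ell^*\le N_\delta$.
\end{lemma}

\subsection{Partitioning the variables}

\begin{proposition}
\label{prop:part}
Let $\ell$ be a stable tail dependence function on $V$, with a generator $\bm W$
such that $W_v\le d$ for all $v$. Let $1\le r\le d^{1/3}$. There exist
\begin{itemize}
\item a partition of $V$ into a possibly empty set $U$ and non-empty blocks
$B_1,\ldots,B_k$, where $k\ge0$,
\item weights $z_v\in(1/d,1]$ for $v\notin U$, and
\item a random variable $g\ge1$, a function of $\bm W$, with $\E(g)\le3rL$,
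\end{itemize}
such that, for all $\bx\in[0,\infty)^V$,
\begin{align}
  \ell(\bx_{B_i})&\le t+\sum_{v\in B_i}(x_v-tz_v)_+,
    \qquad t\ge0,\quad i=1,\ldots,k, \label{eq:Pa}\\
  \sum_{i=1}^k\max_{v\in B_i}\frac{x_v}{z_v}&\le rL\,\ell(\bx), \label{eq:Pb}\\
  \sum_{v\in U}\E\{x_vW_v-\ell(\bx)g\}_+&\le\frac{dL}{r^2}\,\ell(\bx). \label{eq:Pc}
\end{align}
\end{proposition}

By \eqref{eq:Pa}, the function $\ell$ is dominated on each block by a weighted
maximum. Inequality \eqref{eq:Pb} bounds the cost of treating these maxima as
independent. Inequality \eqref{eq:Pc} shows that a single star suffices for the
remaining variables.

The proof is greedy. As long as \eqref{eq:Pc} can fail, we pick a set of
variables responsible for the failure and enlarge $g$. If the set is small, it
also becomes a block. Greedy removal of sets is used as well in the sketches of
set functions of \citet{BDFKNR12}. Here the growth of $g$ controls both the
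remaining variables and the overlap between the blocks. Apart from logarithms, the
bounds on $\E(g)$, in \eqref{eq:Pb} and in \eqref{eq:Pc} are $r$, $r$ and
$d/r^2$. Their product is $d$, which explains the cube root.

\begin{remark}
The construction uses the whole function $\ell_G$, and its edge distributions are
not restricted to a parametric family. Theorems~\ref{thm:upper}
and~\ref{thm:trade} describe what the class of tree models can achieve. We make
no claim about estimating these approximations from data or computing them
efficiently.
\end{remark}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Appendix}
\label{sec:app}

\subsection{Proof of the rooted formula}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Let $\nu$ be the exponent measure of $H$ and write
$\bm\Theta_u=(\Theta_{u,v},v\in V)$. By \eqref{eq:tailtree} and homogeneity, the
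restriction of $\nu$ to $\{y_u>0\}$ equals
$\int_0^\infty\pr(t\bm\Theta_u\in\,\cdot\,)\,t^{-2}\dd t$. Hence, for every Borel
set $K$ that is invariant under multiplication by positive scalars,
\begin{equation}
\label{eq:cone}
  \nu\Bigl\{\by\in K: y_u>0,\ \max_vx_vy_v>1\Bigr\}
  =\E\Bigl\{\I(\bm\Theta_u\in K)\max_vx_v\Theta_{u,v}\Bigr\}.
\end{equation}
List the nodes so that parents precede their children. Let $K_u$ be the set of
vectors that vanish at all nodes listed before $u$. The sets $K_u\cap\{y_u>0\}$
partition $[0,\infty)^V\setminus\{\bm0\}$. By \eqref{eq:exp}, the value
$\ell_H(\bx)$ is therefore the sum over $u$ of \eqref{eq:cone} with $K=K_u$.

The term for $u=o$ is as claimed. Let $u\ne o$ have parent $a$. The nodes listed
before $u$ include $a$ and lie outside $V_u$. Every path from $u$ to a node
outside $V_u$ starts with the edge $(u,a)$. Thus $\bm\Theta_u\in K_u$ if and only
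if $M_{ua}=0$, and in that case $\bm\Theta_u$ vanishes outside $V_u$. This event
is independent of $(\Theta_{u,v},v\in V_u)$. By \eqref{eq:reverse} at $x=0$, its
probability is $1-\E(M_{au})=\kappa_u$.
\end{proof}

\subsection{Proofs for the lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Let $\nu$, $\pr_v$ and $\E_v$ refer to $H$. For $\by\in[0,\infty)^V$, put
$S=S(\by)=\{v:y_v>1\}$ and $s=|S|$. By \eqref{eq:exp}, we have
$\theta_H(A)=\nu\{S\cap A\ne\emptyset\}$. Define
\[
  q_v=\E_v\Bigl(\frac{n+1}{n+s}\Bigr),\qquad v\in V.
\]

\emph{Step 1: transversals.} A uniformly random transversal meets a fixed set of
size $s$ with probability at most $\min(1,s/n)$. Averaging (ii) over all
transversals gives $\int\min(1,s/n)\dd\nu\ge a_2n^2$. Since
$s(n+1)/(n+s)\ge\min(n,s)/2$, we obtain
\begin{equation}
\label{eq:q}
  \sum_{v\in V}q_v=\int\frac{s(n+1)}{n+s}\dd\nu\ge\frac{a_2n^3}{2}.
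\end{equation}

\emph{Step 2: rows.} List the elements of each row as $v_1,\ldots,v_n$, with
$q_{v_1}\ge\cdots\ge q_{v_n}$. Let $F_v$ be the event that $S$ contains no element
listed before $v$ in the row of $v$, and put $p_v=\pr_v(F_v)$. Splitting
according to the first element of $S$ in the row, and using (i), we find
\[
  p_{v_1}+\cdots+p_{v_j}=\theta_H(\{v_1,\ldots,v_j\})\ge a_1j,
  \qquad j=1,\ldots,n.
\]
With the convention $q_{v_{n+1}}=0$, summation by parts gives
\[
  \sum_{j=1}^np_{v_j}q_{v_j}
  =\sum_{j=1}^n(q_{v_j}-q_{v_{j+1}})(p_{v_1}+\cdots+p_{v_j})
  \ge a_1\sum_{j=1}^nq_{v_j}.
\]
Summing over the rows and using \eqref{eq:q}, we get
\begin{equation}
\label{eq:pq}
  \sum_{v\in V}p_vq_v\ge\frac{a_1a_2n^3}{2}.
\end{equation}

\emph{Step 3: bands.} For a band $A$, let $\rho_A(\by)$ be the number of rows of
$A$ that meet $S$. Exactly $\rho_A(\by)$ elements $v\in A$ satisfy both $y_v>1$
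and $\by\in F_v$. Therefore
\begin{equation}
\label{eq:band}
  \theta_H(A)=\sum_{v\in A}\E_v\{\I(F_v)/\rho_A\}.
\end{equation}
Now let $A$ be a uniformly random band. Fix $v$, and fix $\by$ with $y_v>1$. The
band contains $v$ with probability $1/n$. Given that it does, it contains each
other row with probability $(n-1)/(n^2-1)=1/(n+1)$. At most $s-1$ other rows meet
$S$, so the conditional mean of $\rho_A(\by)$ is at most
\[
  1+\frac{s-1}{n+1}=\frac{n+s}{n+1}.
\]
By Jensen's inequality, the conditional mean of $1/\rho_A(\by)$ is at least
$(n+1)/(n+s)$. The average of \eqref{eq:band} over all bands is thus at least
\[
  \frac1n\sum_{v\in V}\E_v\Bigl\{\I(F_v)\,\frac{n+1}{n+s}\Bigr\}.
\]
Both $\I(F_v)$ and $(n+1)/(n+s)$ are bounded non-increasing functions of $\by$.
Since $\pr_v$ is associated, the expectation is at least $p_vq_v$. The result
follows from \eqref{eq:pq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
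Let $n=\lfloor d^{1/3}\rfloor$. If $n=1$, the bound is trivial. Otherwise, let $G$
be the distribution of the $n^3$ variables in \eqref{eq:grid} together with
$d-n^3$ further independent unit-Fr\'echet variables. Let $H$ be an extremal
associated $(\alpha,\beta)$-approximation of $G$.

The margin of $H$ on the grid is extremal associated. By \eqref{eq:gridtheta}, we
have $\theta_G(C)\ge|C|/2$ for subsets of rows and $\theta_G(T)\ge n^2/2$ for
transversals. Hence Proposition~\ref{prop:band} applies with
$a_1=a_2=1/(2\alpha)$. For some band $A$, it gives
\[
  \frac{n^2}{8\alpha^2}\le\theta_H(A)\le\beta\,\theta_G(A)=\beta n. \qedhere
\]
\end{proof}

\subsection{Proofs for the upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Choose a centre $c\in B$ and put $B'=B\setminus\{c\}$. For $v\in B'$, let
$M_v=\xi_vX_v/\delta$, where $\xi_v$ is a Bernoulli variable with mean $\delta$
and all the $\xi_v$ and $X_v$ are taken to be independent. These increments have
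mean one. By Lemma~\ref{lem:root}, the star rooted at $c$ has
\[
  \ell^*(\bx)=\E\Bigl\{\max\Bigl(x_c,\max_{v\in B'}x_vM_v\Bigr)\Bigr\},
\]
where an empty maximum is zero.

For every $t\ge0$,
\[
  \ell^*(\bx)\le\frac t\delta+(x_c-t/\delta)_++\sum_{v\in B'}\E(x_vM_v-t/\delta)_+ .
\]
Here $\E(x_vM_v-t/\delta)_+=\E(x_vX_v-t)_+$. By Jensen's inequality,
$(x_c-t/\delta)_+\le(x_c-t)_+\le\E(x_cX_c-t)_+$. Hence $\ell^*\le N_\delta$.

We turn to the lower bound. If $B'$ is empty, then taking $t=0$ in \eqref{eq:N}
gives $N_1(\bx)\le x_c=\ell^*(\bx)$. Otherwise, let $t\ge0$ be the smallest number
with $\sum_{v\in B'}\pr(x_vX_v>t)\le1$. Then
$\sum_{v\in B'}\pr(x_vX_v\ge t)\ge1$. Breaking ties with independent auxiliary
variables, choose events $C_v$ such that
\[
  \{x_vX_v>t\}\subseteq C_v\subseteq\{x_vX_v\ge t\},
  \qquad \sum_{v\in B'}\pr(C_v)=1,
\]
where $C_v$ depends only on $X_v$ and its own auxiliary variable. The events
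$D_v=C_v\cap\{\xi_v=1\}$ are independent, and their probabilities sum to $\delta$.

If none of the $D_v$ occurs, bound the maximum in $\ell^*$ from below by $x_c$.
This happens with probability at least $1-\delta$. If $D_v$ alone occurs, bound
the maximum from below by $x_vM_v$. The event that no $D_w$ with $w\neq v$ occurs
has probability at least $1-\delta$ and is independent of $M_v\I(D_v)$.
Consequently,
\begin{align*}
  \ell^*(\bx)
  &\ge(1-\delta)\Bigl[x_c+\sum_{v\in B'}\E\{x_vX_v\I(C_v)\}\Bigr]\\
  &=(1-\delta)\Bigl\{x_c+t+\sum_{v\in B'}\E(x_vX_v-t)_+\Bigr\}
  \ge(1-\delta)N_1(\bx).
\end{align*}
The last step uses $x_c\ge\E(x_cX_c-t)_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:part}]
Put $m=d/r$ and $b=d/r^2$.

\emph{The procedure.} Start with $U=V$, $g=1$ and no blocks. Suppose there is a
vector $\by\in[0,\infty)^V$ with $\ell(\by)\le1$ and
\begin{equation}
\label{eq:viol}
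  \sum_{v\in U}e_v>bL,\qquad\text{where } e_v=\E\{y_vW_v\,\I(y_vW_v>g)\}.
\end{equation}
Sort the numbers $e_v$, $v\in U$, in decreasing order. Since
$\sum_{j=1}^d1/j\le L$, there is a $j$ such that the $j$th largest exceeds $b/j$.
So there is a non-empty set $B\subseteq U$ with
\begin{equation}
\label{eq:B}
  e_v>b/|B|,\qquad v\in B.
\end{equation}
Put $h=\max_{v\in V}y_vW_v$. Then $\E(h)\le1$. Also $h\le d$, because
$\|\by\|_\infty\le\ell(\by)\le1$. For $v\in B$, we have
\begin{equation}
\label{eq:range}
  1\ge y_v\ge e_v>b/d\ge1/d.
\end{equation}
Make one of the following two steps.
\begin{itemize}
\item \emph{Small step}, if $|B|\le m$. Make $B$ the next block, set $z_v=y_v$
for $v\in B$, remove $B$ from $U$, and replace $g$ by $g+(|B|/m)h$.
\item \emph{Large step}, if $|B|>m$. Leave $U$ unchanged and replace $g$ by
$g+2h$.
\end{itemize}
Repeat for as long as some $\by$ with $\ell(\by)\le1$ satisfies \eqref{eq:viol}.
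Note that $g$ never decreases.

\emph{Termination and the mean of $g$.} The blocks are disjoint. So there are at
most $d$ small steps, and together they increase $\E(g)$ by at most $d/m=r$.

Suppose that $v$ belongs to the set $B$ of a large step with vector $\by$. From
then on, $g\ge2y_vW_v$. Suppose that $v$ also belongs to the set of a later large
step, with vector $\by'$. By \eqref{eq:B}, at that step the event $y'_vW_v>g$ has
positive probability. Hence $y_v'>2y_v$. In view of \eqref{eq:range}, each node
belongs to the sets of at most $L$ large steps. Each of these sets has more than
$m$ elements, so there are at most $dL/m=rL$ large steps.

The procedure therefore stops. At the end,
\[
  \E(g)\le1+r+2rL\le3rL,
\]
since $r\ge1$ and $L\ge2$. The weights lie in $(1/d,1]$ by \eqref{eq:range}.

\emph{Proof of \eqref{eq:Pa}.} Let $\by$ be the vector used to create $B_i$, and
let $\bm e^{(v)}$ denote the $v$th unit vector. Coordinatewise,
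\[
  \bx_{B_i}\le t\by+\sum_{v\in B_i}(x_v-tz_v)_+\,\bm e^{(v)}.
\]
Apply $\ell$, and use $\ell(\by)\le1$ and $\ell(\bm e^{(v)})=1$.

\emph{Proof of \eqref{eq:Pb}.} Let $h_i$ be the variable $h$ in the step that
creates $B_i$, and let $g_i$ be the value of $g$ just before that step. Define
\[
  \pi_i=\frac{|B_i|}{m}\,\I(h_i>g_i)\in[0,1].
\]
We claim that $\sum_{i=1}^k\pi_i\le L$ at every sample point. The step that
creates $B_i$ multiplies $g$ by at least $1+\pi_i\ge2^{\pi_i}$. Fix a sample point
at which some $\pi_i$ is positive, and let $i$ be the last such index. Then
\[
  2^{\pi_1+\cdots+\pi_{i-1}}\le g_i<h_i\le d.
\]
Since $\pi_i\le1$, the claim follows.

For $v\in B_i$, we have $z_vW_v\le h_i$. Hence \eqref{eq:B} gives
\[
  \E(\pi_iz_vW_v)\ge\frac{|B_i|}{m}\,\E\{z_vW_v\,\I(z_vW_v>g_i)\}
  >\frac bm=\frac1r .
\]
Multiplying by $rx_v/z_v$, we obtain
\[
  \frac{x_v}{z_v}\le r\,\E(\pi_ix_vW_v)
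  \le r\,\E\Bigl(\pi_i\max_{w\in V}x_wW_w\Bigr),\qquad v\in B_i.
\]
Take the maximum over $v\in B_i$, sum over $i$, and use the claim. This proves
\eqref{eq:Pb}.

\emph{Proof of \eqref{eq:Pc}.} We may assume $\bx\neq\bm0$. When the procedure
stops, \eqref{eq:viol} fails for $\by=\bx/\ell(\bx)$. Since
$\E(y_vW_v-g)_+\le e_v$, we get $\sum_{v\in U}\E(y_vW_v-g)_+\le bL$. Multiplying
by $\ell(\bx)$ gives \eqref{eq:Pc}.
\end{proof}

In the next two proofs, we write $\ell=\ell_G$ and take a generator with
$\sum_vW_v=d$. Empty sets of nodes are ignored.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\delta d<1$, take the star with all increments zero. Then
$\ell_H=\|\cdot\|_1$, so $\ell\le\ell_H\le d\,\ell$, and
$d\le(d/\delta^2)^{1/3}$.

Otherwise, apply Proposition~\ref{prop:part} with $r=(\delta d)^{1/3}$. Note that
\[
  d/r^2=r/\delta=(d/\delta^2)^{1/3}.
\]
We use Lemma~\ref{lem:star} on each part of the partition.

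\emph{The set $U$.} Put $\gamma=\E(g)$. For $v\in U$, let $X_v$ have the law of
$\gamma W_v/g$ under the probability measure with density $g/\gamma$. Then
$\E(X_v)=1$ and
\begin{equation}
\label{eq:tilt}
  \E(x_vX_v-t)_+=\E(x_vW_v-tg/\gamma)_+,\qquad t\ge0.
\end{equation}
Denote the corresponding functions \eqref{eq:N} by $N^U_\delta$. Taking
expectations in
\[
  \max_{v\in U}x_vW_v\le tg/\gamma+\sum_{v\in U}(x_vW_v-tg/\gamma)_+
\]
shows that $N_1^U(\bx)\ge\ell(\bx_U)$. On the other hand, the choice
$t=\gamma\ell(\bx)$ and \eqref{eq:Pc} give
\[
  N_\delta^U(\bx)\le\Bigl(\frac\gamma\delta+\frac{dL}{r^2}\Bigr)\ell(\bx)
  \le\frac{4rL}{\delta}\,\ell(\bx).
\]

\emph{The blocks.} For $v\in B_i$, let $X_v$ equal $1/z_v$ with probability $z_v$
and zero otherwise. Then $\E(X_v)=1$ and $\E(x_vX_v-t)_+=(x_v-tz_v)_+$. Denote the
corresponding functions \eqref{eq:N} by $N^i_\delta$. By \eqref{eq:Pa}, we have
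$N^i_1(\bx)\ge\ell(\bx_{B_i})$. The choice $t=\max_{v\in B_i}x_v/z_v$ and
\eqref{eq:Pb} give
\[
  \sum_{i=1}^kN^i_\delta(\bx)\le\frac{rL}{\delta}\,\ell(\bx).
\]

Join the stars from Lemma~\ref{lem:star} independently. The resulting tree has
depth at most two. Its distribution $H$ satisfies $\ell_H\le5L(r/\delta)\ell$.
By subadditivity,
\[
  \ell_H(\bx)\ge(1-\delta)\Bigl\{\ell(\bx_U)+\sum_{i=1}^k\ell(\bx_{B_i})\Bigr\}
  \ge(1-\delta)\,\ell(\bx). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Put $\tau=\alpha/2\ge1$. Apply Proposition~\ref{prop:part} with $r=d^{1/3}$, so
that $d/r^2=r$. Partition $V$ into $U$, the sets
$B_i^-=\{v\in B_i:\tau z_v\le1\}$, and the set $Q=\{v\notin U:\tau z_v>1\}$. On
each part $A$, we construct a tree model whose stable tail dependence function is
at least $\ell(\bx_A)/\alpha$. Lemma~\ref{lem:star} is always used with
$\delta=1/2$.

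\emph{The set $U$.} Let $X_v$ and $\gamma$ be as in \eqref{eq:tilt}. Apply
Lemma~\ref{lem:star} to $X_v'=1-1/\tau+X_v/\tau$, which has mean one. Since
$X'_v\ge X_v/\tau$, the star satisfies
\[
  \ell^*(\bx)\ge\tfrac12N_1^U(\bx/\tau)\ge\ell(\bx_U)/\alpha .
\]
For $t=\|\bx\|_\infty+\gamma\ell(\bx)/\tau$, we have
$x_vX'_v-t\le\{x_vX_v-\gamma\ell(\bx)\}/\tau$. By \eqref{eq:tilt} and
\eqref{eq:Pc},
\begin{equation}
\label{eq:t1}
  \ell^*(\bx)\le2\|\bx\|_\infty+\frac{2\gamma+rL}{\tau}\,\ell(\bx)
  \le\Bigl(2+\frac{7rL}{\tau}\Bigr)\ell(\bx).
\end{equation}

\emph{The sets $B_i^-$.} Let $X_v$ equal $1/(\tau z_v)$ with probability
$\tau z_v$ and zero otherwise. Then $\E(x_vX_v-t)_+=(x_v-t\tau z_v)_+$. Applying
\eqref{eq:Pa} to $\bx_{B_i^-}$, with $t\tau$ in place of $t$, gives
\[
  t+\sum_{v\in B_i^-}(x_v-t\tau z_v)_+
  \ge\frac1\tau\Bigl\{t\tau+\sum_{v\in B_i^-}(x_v-t\tau z_v)_+\Bigr\}
  \ge\frac{\ell(\bx_{B_i^-})}{\tau}.
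\]
So the star on $B_i^-$ satisfies $\ell_i^*(\bx)\ge\ell(\bx_{B_i^-})/\alpha$. The
choice $t=\max_{v\in B_i}x_v/(\tau z_v)$ and \eqref{eq:Pb} give
\begin{equation}
\label{eq:t2}
  \sum_i\ell_i^*(\bx)\le\frac{2rL}{\tau}\,\ell(\bx).
\end{equation}

\emph{The set $Q$.} Split $Q$ into the non-empty classes
\[
  C=\{v\in B_i\cap Q:2^j\le1/z_v<2^{j+1}\},\qquad i=1,\ldots,k,\quad j=0,1,\ldots.
\]
Since $z_v>1/d$, each block contains at most $L$ classes. For a class $C$ with
indices $i$ and $j$, put $\lambda_C=2^j/\tau<1$ and $\mu_C=\max_{v\in C}x_v$.
Applying \eqref{eq:Pa} to $\bx_C$ with $t=2^{j+1}\mu_C$ gives
$\ell(\bx_C)\le2^{j+1}\mu_C$. Hence
\begin{equation}
\label{eq:class}
  \frac{\ell(\bx_C)}{\alpha}\le\lambda_C\mu_C
  \le\frac1\tau\max_{v\in B_i}\frac{x_v}{z_v}.
\end{equation}
Choose a centre in each class, and attach the other members of the class to it
with constant increment $1$. Take the centre of one class $C_0$ as the root.
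Attach the centre of every other class $C$ to the root with constant increment
$1-\lambda_C$. By Lemma~\ref{lem:root}, this tree has stable tail dependence
function
\[
  \ell^Q(\bx)=\max\Bigl\{\mu_{C_0},\max_{C\ne C_0}(1-\lambda_C)\mu_C\Bigr\}
  +\sum_{C\ne C_0}\lambda_C\mu_C .
\]
It lies between $\sum_C\lambda_C\mu_C$ and
$\|\bx\|_\infty+\sum_C\lambda_C\mu_C$. By \eqref{eq:class}, subadditivity and
\eqref{eq:Pb},
\begin{equation}
\label{eq:t3}
  \frac{\ell(\bx_Q)}{\alpha}\le\ell^Q(\bx)
  \le\Bigl(1+\frac{rL^2}{\tau}\Bigr)\ell(\bx).
\end{equation}

Join all these trees independently. By subadditivity, the resulting distribution
$H$ satisfies $\ell_H\ge\ell/\alpha$. Adding \eqref{eq:t1}, \eqref{eq:t2} and
\eqref{eq:t3}, and using $L\ge2$, we get
\[
  \ell_H\le\Bigl(3+\frac{9rL+rL^2}{\tau}\Bigr)\ell
  \le\Bigl(3+\frac{11rL^2}{\alpha}\Bigr)\ell. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
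Part (i) follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:upper}
with $\delta=1-1/\alpha$.

In (ii), the lower bound comes from Example~\ref{ex:match}. The upper bound comes
from the independence model, which is tree-structured with all increments zero.

In (iii), the lower bound is Theorem~\ref{thm:lower} with $\beta=\alpha$. For the
upper bound, take $\alpha=5Ld^{1/6}$ in Theorem~\ref{thm:trade}. Then
$\beta=3+\frac{11}{5}Ld^{1/6}\le\alpha$, because $Ld^{1/6}\ge2$.
\end{proof}

\end{document}
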